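# Nearest neighbor classification of Gaussian curves: exact rates and a comparison of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbors ($k$-NN) classifier with the supremum norm is known to be consistent for two Gaussian processes with a common triangular covariance function and smooth means. We ask how fast it converges, and whether this norm is a good choice.

First, we find asymptotic equivalents for the excess risk, valid whenever $k\to\infty$ and $k/n\to0$. With the supremum norm, the bias term has exact order $1/\log(n/k)$ if the Bayes rule puts weight on an endpoint of the curve. Otherwise it has exact order $1/\log^2(n/k)$, however smooth the means are. For Hilbert norms we obtain an expansion with explicit constants.

Second, we compare norms. In the absence of endpoint weights the $L^2$ norm gives a strictly faster rate than the supremum norm, which can reach $1/\log^4n$. An $L^2$ norm that also counts the two endpoint values gives a strictly faster rate than the supremum norm for every pair of $C^2$ means in the model.

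*Key words and phrases.* Functional data, nearest neighbors, excess risk, triangular covariance, randomly centered small balls.

*AMS subject classification.* Primary 62H30; secondary 62G20, 60G15.

## 1. Introduction

### *1.1 Some background on nearest neighbors for curves*

Let $(X,Y)$ take values in $\mathcal F\times\{0,1\}$, where $\mathcal F$ is a normed space. Write $p=P\{Y=0\}\in(0,1)$, and let $\mu_i$ be the law of $X$ given $Y=i$. Given $n$ independent copies of $(X,Y)$, the $k$-NN rule $g_n$ assigns the label 1 to $x$ when more than half of the $k$ observations nearest to $x$ carry that label. Its excess risk over the Bayes rule $g^*$ is
$$R_n=P\{g_n(X)\ne Y\}-P\{g^*(X)\neq Y\}.$$
We always assume that $k\to\infty$ and $k/n\to0$, and we put $\ell=\log(n/k)$.

In infinite dimension $R_n$ need not tend to zero. Cérou and Guyader (2006) gave a sufficient condition for it to do so. Baíllo and Cuevas (2008) verified that condition, under the supremum norm, for Gaussian processes with triangular covariances $u(\min(s,t))\,v(\max(s,t))$; see also Baíllo, Cuevas and Cuesta-Albertos (2011). They also ran the rule with the supremum and $L^2$ norms on simulated and real data, and neither norm came out ahead in all cases.

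In $\mathbb R^d$ the excess risk is known precisely: under regularity conditions, $R_n\sim C_1/k+C_2(k/n)^{4/d}$ (Hall, Park and Samworth 2008; Cannings, Berrett and Samworth 2020). For curves, the available results are bounds. Biau, Cérou and Guyader (2010) derive logarithmic upper bounds for $k$-NN regression from covering numbers. Chaudhuri and Dasgupta (2014) bound the error in terms of the averages of the regression function over balls, which remain to be evaluated in any given model. The closest work is that of Gadat, Gerchinovitz and Marteau (2020) on Brownian motion with drift. They prove a lower bound of order $(\log n)^{-2s}$, in the worst case over a Sobolev ball of smoothness $s$, for the rule applied to $d$ coordinates with $k=\lfloor n^{4/(4+d)}\rfloor$. We know of no earlier asymptotic equivalent of $R_n$ for infinite-dimensional Gaussian data.

### *1.2 The aim and plan of this paper*

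Our question joins the two halves of the paper of Baíllo and Cuevas. *For the Gaussian processes in their consistency theorem, how fast does the $k$-NN rule converge, and which of the two norms in their experiments is better?* We answer it for populations with a common covariance.

The Bayes rule then thresholds a statistic
$$\nu(x)=\alpha\,x(a)+\beta\,x(b)+\int_a^b\psi(t)x(t)\,dt. \tag{1}$$
The excess risk is the sum of a variance term of order $1/k$, which does not depend on the norm, and a bias term.

If $(\alpha,\beta)\ne(0,0)$, the bias term has exact order $1/\ell$ for both norms, and either can have the smaller constant. If $\alpha=\beta=0$, it has exact order $1/\ell^2$ for the supremum norm and smaller order for the $L^2$ norm. The reason is that averaging over an $L^2$ ball acts asymptotically as a linear smoother, whose residual nearly cancels when integrated against $\psi$. Averaging over a uniform tube is nonlinear, and we prove that this cancellation fails (Lemma 3).

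Section 2 contains a general expansion and its application to the supremum norm and to Hilbert norms. Section 3 compares the norms.

## 2. On the excess risk of the functional $k$-NN classifier

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_{(q)}$ is the $L^q$ norm of a random variable. For the Cameron–Martin formula, log-concavity and Gaussian concentration we refer to Bogachev (1998).

### *2.1 A general expansion*

Let $\mu_0$ be a centered Gaussian measure on a separable Banach space. Let $\mu_1$ be its translate by a nonzero element $m$ of the Cameron–Martin space $(\mathcal H,|\cdot|_{\mathcal H})$. Centering loses nothing, since the rule commutes with translations. Let $\nu$ be the measurable linear functional associated with $m$, and put
$$\Delta=|m|_{\mathcal H},\qquad \tau=\log\frac p{1-p},\qquad c_0=\frac p{2\Delta}\,\varphi\Big(\frac\Delta2+\frac\tau\Delta\Big),$$
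where $\varphi$ is the standard normal density. Then $d\mu_1/d\mu_0=e^{\nu-\Delta^2/2}$, and $g^*=\mathbb 1_{\{\Lambda>0\}}$ with $\Lambda=\nu-\Delta^2/2-\tau$.

From now on $X$ has law $\mu_0$ and is independent of the training sample. Thus
$$R_n=p\,E\big[\,|e^{\Lambda(X)}-1|\,\mathbb 1_{\{g_n(X)\ne g^*(X)\}}\big]. \tag{2}$$

Let $B_{x,r}$ be the closed ball with center $x$ and radius $r$, and let $V(x,r)=-\log\mu_0(B_{x,r})$. For $x$ in the support of $\mu_0$, log-concavity shows that $V(x,\cdot)$ is convex. It therefore decreases continuously and strictly from $\infty$ to $0$, and distance ties have probability zero.

Write $P_{x,r}$ and $E_{x,r}$ for probability and expectation when $x+Z$ has law $\mu_0(\cdot\,|B_{x,r})$. Define
$$D(x,r)=E_{x,r}\,\nu(Z),\qquad K(y)=\log E_{x,r}\,e^{y\nu(Z)}.$$
By the Cameron–Martin formula, moving the center to $x-ym$ tilts the law of $Z$ by $e^{y\nu(Z)}$. Hence
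$$K'(y)=D(x-ym,r),\qquad \log\frac{\mu_1(B_{x,r})}{\mu_0(B_{x,r})}=\Lambda(x)+\tau+\int_0^1D(x-ym,r)\,dy. \tag{3}$$

We will use the following assumption.

**(SB) Small ball condition:** for some $d,\kappa>0$, $\ r^dV(X,r)\to\kappa$ in probability as $r\to0$.

Under (SB) we put $r_n=(\kappa/\ell)^{1/d}$. The first lemma is a variant of a concentration argument of Dereich and Lifshits (2005).

**Lemma 1:** *Assume (SB) and fix $z,\epsilon>0$. Outside an event of probability $O(e^{-c\ell})$,*
$$|V(X+ym,zr_n)/\ell-z^{-d}|\le\epsilon\qquad\text{for all }|y|\le\ell^{1/3}.$$

**Proof:** For $f\in\mathcal H$ and $q>1$, Hölder's inequality gives $\mu_0(A+f)\le\mu_0(A)^{1/q}\exp\{|f|_{\mathcal H}^2/(2(q-1))\}$. Optimizing in $q$, we get
$$\big|V(x+f,r)^{1/2}-V(x,r)^{1/2}\big|\le|f|_{\mathcal H}/\sqrt2 .$$
So $V(X,zr_n)^{1/2}$ deviates from its median by more than $s$ with probability at most $2e^{-s^2}$. By (SB), the median is asymptotic to $(z^{-d}\ell)^{1/2}$. The shift by $ym$ changes $V^{1/2}$ by $O(\ell^{1/3})$. $\square$

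The next result reduces the excess risk to the study of $D$.

**Theorem 1:** *Assume (SB). Let $\sigma_n\to0$ with $\sigma_n\ge\ell^{-C}$ for large $n$, and let $\Psi_n=O(\sigma_n)$ be constants. Let $F_n,M_n$ be functions of $X$ with $\|F_n\|_{(4)}+\|M_n\|_{(4)}=O(\sigma_n)$. Suppose that:*

*(i) outside an event of probability $O(e^{-c\ell})$, we have $|D(X+ym,r)|\le M_n(1+|y|)$ for all $|y|\le\ell^{1/3}$ and $r\in[r_n/2,2r_n]$;*

*(ii) for all $A>0$ and $\epsilon_n\to0$, we have $D(X+ym,r)=F_n-y\Psi_n+o_P(\sigma_n)$ uniformly in $|y|\le A$ and $|r/r_n-1|\le\epsilon_n$.*

*Then, with $\tilde F_n=F_n+\Psi_n(\nu(X)-\tau)/\Delta^2$,*
$$R_n=c_0\Big\{\frac4k+E\tilde F_n^2\Big\}+o\Big(\frac1k+\sigma_n^2\Big).$$

**Proof:** *Step 1: the vote.* Let $n_0,n_1$ be the class sizes. We discard the event, of probability $O(e^{-cn})$, that one of them is less than half its mean. Put $k_1=\lfloor k/2\rfloor+1$ and $k_0=k+1-k_1$. By a standard reformulation of the majority vote, $g_n(x)=1$ exactly when the $k_1$-th nearest observation of class 1 is nearer than the $k_0$-th nearest observation of class 0.

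Let $U_i$ be the $\mu_i$-mass of the ball centered at $x$ that passes through the $k_i$-th nearest observation of class $i$. Given $n_0,n_1$, the $U_i$ are independent uniform order statistics. Their law does not depend on $x$, so in computing (2) we may use a single pair $(U_0,U_1)$, independent of $X$. Define $\rho(x)$ by $V(x,\rho(x))=-\log U_0$. The rule outputs 1 when $U_1<\mu_1(B_{x,\rho(x)})$. By (3), this reads
$$\Lambda(x)+S_n+\delta(x)>0,\qquad S_n=\tau-\log\frac{U_1}{U_0},\qquad \delta(x)=\int_0^1D(x-ym,\rho(x))\,dy .$$

Given $n_i$, the variable $-\log U_i$ has the law of $\sum_{j=k_i}^{n_i}\mathcal E_j/j$, where the $\mathcal E_j$ are independent standard exponentials. Its mean is $\log(n_i/k_i)+O(1/k)$, its variance is asymptotic to $2/k$, and its fourth central moment is $O(k^{-2})$. Also $\|\tau+\log(n_1/n_0)\|_{(4)}=O(n^{-1/2})$. Therefore
$$ES_n=o(k^{-1/2}),\qquad ES_n^2\sim4/k,\qquad ES_n^4=O(k^{-2}), \tag{4}$$
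and $|\log U_0+\ell|\le C$ with probability $1-O(k^{-2})$.

*Step 2: integration across the Bayes boundary.* Put $X_s=X+(s-\Lambda(X))m/\Delta^2$. Its law is that of $X$ given $\Lambda(X)=s$. Let $f_\Lambda$ be the normal density of $\Lambda(X)$, so that $p|e^s-1|f_\Lambda(s)\sim2c_0|s|$ as $s\to0$. By (2), $R_n=EI_n+O(e^{-c\sqrt\ell})$, where
$$I_n=\int_{\mathcal M}p|e^s-1|f_\Lambda(s)\,ds\le1,\qquad \mathcal M=\big\{|s|\le\ell^{1/4}:\ \mathbb 1_{\{s+S_n+\delta(X_s)>0\}}\ne\mathbb 1_{\{s>0\}}\big\}.$$

Lemma 1 provides an event $\Omega_n$, of probability $1-O(k^{-2}+e^{-c\sqrt\ell})$, on which (i) holds, $|\nu(X)|\le\ell^{1/4}$, and $\rho(X_s)\in[r_n/2,2r_n]$ for all $|s|\le\ell^{1/4}$. On $\Omega_n$, every $s\in\mathcal M$ satisfies
$$|s|\le T_n(1+|s|),\qquad T_n=|S_n|+CM_n(1+|\nu(X)|).$$
Thus $\mathcal M\subset[-2T_n,2T_n]$ if $T_n\le1/2$, and in every case $I_n\le CT_n^2$ on $\Omega_n$. Since $\|T_n\|_{(3)}=O(k^{-1/2}+\sigma_n)$, the variables $I_n\mathbb 1_{\Omega_n}/(k^{-1}+\sigma_n^2)$ are uniformly integrable.

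Lemma 1 also gives $\sup_{|s|\le1}|\rho(X_s)/r_n-1|\to0$ in probability. By (ii),
$$\delta(X_s)=\tilde F_n-s\Psi_n/\Delta^2+o_P(\sigma_n)=\tilde F_n+o_P(\sigma_n)$$
uniformly in $|s|\le2T_n$. So $\mathcal M$ differs from the interval with ends $0$ and $-(S_n+\tilde F_n)$ by a set of length $o_P(\sigma_n)$, and
$$I_n=c_0(S_n+\tilde F_n)^2+o_P(k^{-1}+\sigma_n^2).$$
Take expectations, using (4) and the independence of $S_n$ and $\tilde F_n$. $\square$

### *2.2 The supremum norm*

We now specify the model.

**(T) Triangular model:** $\mu_0$ is the law of a centered Gaussian process on $[a,b]$ with covariance $u(\min(s,t))\,v(\max(s,t))$. Here $u,v\in C^2[a,b]$, $u(a)\ge0$, and both $v$ and $w=vu'-uv'$ are positive on $[a,b]$. The function $m\ne0$ has an absolutely continuous derivative, and $m(a)=0$ if $u(a)=0$.

For $m\in C^2[a,b]$ this is the setting of Theorem 2(b) of Baíllo and Cuevas (2008). The function $\vartheta=u/v$ is increasing, with $\vartheta'=w/v^2$. We can write $X(t)=v(t)W(\vartheta(t))$ for a standard Brownian motion $W$.

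Put $G=(vm'-mv')/w$. The Cameron–Martin formula for $W$ and an integration by parts show that $\nu$ has the form (1), with
$$\alpha=\frac1{v(a)}\Big(\frac{m(a)}{u(a)}-G(a)\Big),\qquad\beta=\frac{G(b)}{v(b)},\qquad\psi=-\frac{G'}v .$$
When $u(a)=0$ we set $\alpha=0$.

A supremum norm ball around $X$ corresponds to a tube around $W$. We therefore study a second Brownian motion $B$ conditioned to stay in such a tube. We need the following monotonicity property.

**(M)** Condition a Brownian bridge, or a Brownian motion with prescribed initial value, to stay between two walls. The walls may be infinite, or imposed only on a subinterval. The resulting law increases stochastically when the walls or the prescribed values are raised.

On a finite grid (M) is the inequality of Preston (1974), because the Gaussian transition kernel is totally positive of order two. The general case follows by refining the grid; compare Corwin and Hammond (2014, Lemmas 2.6 and 2.7). Comparing a configuration with its translates by $\pm\epsilon$ gives a consequence.

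**(L)** Moving the walls by at most $\epsilon$ changes the conditional mean of $B(s)$ by at most $\epsilon$.

Take $W$ two-sided. Fix $A\ge1$, $r>0$, a time $s$ and an integer $j\geq 1$. On the window $I=[s-jr^2,s+jr^2]$, let $\omega$ be a continuous function with $r/A\le\omega\le Ar$. Given $W$, let $B$ be a Brownian bridge on $I$ conditioned on $|B-W|\le\omega$. Let $z=(z_-,z_+)$ be the values of $B-W$ at the ends of $I$, taken strictly inside the tube. Denote by $\chi(z)$ the mean of $B(s)-W(s)$ given $W$. Note that $\chi(0)$ is an odd function of the increments of $W$ on $I$, so it is centered.

**Lemma 2:** *There is a function $\pi_j(s)\in[0,2]$ of the increments of $W$ on $I$, not depending on $\omega$, such that*
$$|\chi(z)-\chi(z')|\le2Ar\,\pi_j(s)\quad\text{for all }z,z',\qquad E\pi_j(s)\le2e^{-cj}.$$
*The constant $c$ depends only on $A$. The same holds for the window $[s-jr^2,s]$ with $B(s)$ left free.*

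**Proof:** We use the disagreement coupling of van den Berg (1993). Given $W$, let $B,B'$ be independent, with boundary values $z,z'$. Divide each side of $s$ into $j$ blocks of length $r^2$, and each block into two halves. Given the values at the ends of the halves, the pieces of $B$ and $B'$ are independent.

By (M), each piece is dominated by the bridge with end values $W+Ar$ that is conditioned only to stay above $W-r/A$. So the piece lies below $W$ at its midpoint with probability at least some positive function of the increments of $W$ on that half. By scaling, the law of this function depends only on $A$. A symmetric bound holds for lying above $W$.

If $B<W<B'$ at the first midpoint of a block and $B>W>B'$ at the second, the paths meet. Hence they meet in block $i$ with conditional probability at least $\epsilon_i$, where the $\epsilon_i$ are positive i.i.d. functions of the increments on the blocks. Let $\pi_j(s)$ be the sum, over the two sides, of $\prod_i(1-\epsilon_i)$. It bounds the probability that the paths fail to meet on one of the sides, and $E\pi_j(s)=2(1-E\epsilon_1)^j$.

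If the paths meet on both sides, exchange them between their first and last meeting times. For unconditioned bridges this preserves the joint law, since it reflects $B-B'$ between its first and last zeros and leaves the independent process $B+B'$ unchanged. It also preserves the event that both paths lie in the tube. It changes the sign of $B(s)-B'(s)$, so the meeting event contributes nothing to $\chi(z)-\chi(z')$. Elsewhere $|B(s)-B'(s)|\le2Ar$.

With a free end, exchange the paths after their first meeting. $\square$

Take $r=1$ and $\omega\equiv1$. By the Markov property, $\chi(0)$ for a larger window is an average of the values $\chi(z)$ for a smaller one. Lemma 2 thus shows that $\chi(0)$ converges as $j\to\infty$, with error at most $2\pi_j(s)$. Call the limit $\zeta(s)$. The process $\zeta$ is stationary, centered and bounded by 1. Its covariance $C_\zeta(s)=E\zeta(0)\zeta(s)$ decays exponentially.

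Let $\zeta_+$ be the corresponding limit for the windows $[-j,0]$ with a free end at $0$. Define
$$\kappa_1=E\zeta_+^2,\qquad\kappa_2=\int_{\mathbb R}C_\zeta(s)\,ds .$$

**Lemma 3:** *Both $\kappa_1$ and $\kappa_2$ are strictly positive.*

**Proof:** Fix $M>0$, and let $\mathcal G$ be generated by the increments of $W$ on $[0,M]$. If $s$ is at distance at least $j$ from $[0,M]$, then $\chi(0)$ and $\pi_j(s)$ are independent of $\mathcal G$. Hence $|E(\zeta(s)|\mathcal G)|\le4e^{-cj}$. Consequently
$$\Pi=\int_{\mathbb R}E(\zeta(s)|\mathcal G)\,ds$$
is well defined, and the part of this integral outside $[0,M]$ is bounded by a constant $C_0$ *that does not depend on $M$*.

Project $\int_0^{NM}\zeta$ onto the functions of the increments on each of the $N$ consecutive blocks of length $M$. These projections are orthogonal. Each differs from a copy of $\Pi$ by an amount exponentially small in the distance from its block to $\{0,NM\}$. Bessel's inequality gives
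$$M\kappa_2=\lim_{N\to\infty}\frac1N\,E\Big(\int_0^{NM}\zeta\Big)^2\ge E\Pi^2 .$$
It remains to show that $\Pi$ is not almost surely zero when $M>2C_0$.

Let $f(s)=\lambda s^2/2$, and consider the event that $|W-f|\le1/8$ on $[0,M]$. It belongs to $\mathcal G$ and has positive probability. On this event, whatever the values $B(0)$ and $B(M)$ in the tube, (M) shows that $B$ dominates a bridge $\bar B$ from $f(0)-2$ to $f(M)-2$ conditioned to stay below $f+7/8$.

By the Cameron–Martin formula, $\bar Z=\bar B-f$ has the law of a bridge from $-2$ to $-2$, conditioned to stay below $7/8$ and tilted by $\exp(\lambda\int_0^M\bar Z)$. As $\lambda\to\infty$, the tilted mean of $\int_0^M\bar Z$ tends to its essential supremum $7M/8$. Choose $\lambda$ so that this mean exceeds $3M/4$. Then the mean of $\int_0^M(B-W)$ exceeds $M/2$ for all boundary values.

By Lemma 2, $\zeta$ is the limit of the means of $B-W$ under the conditioned bridges on $[-j,j]$. So $\int_0^M\zeta\ge M/2$ on our event, and there $\Pi\ge M/2-C_0>0$. This proves that $\kappa_2>0$.

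For $\kappa_1$, normalize $W(-1)=0$ and make the same comparison on $[-1,0]$, with $f(s)=-\lambda(s+1)$ and a free end at $0$. The tilt is now $\exp(\lambda\bar Z(0))$. For large $\lambda$ we get $\zeta_+\ge1/2$ with positive probability. $\square$

We also need a known small ball estimate (Lv 2018, Corollary 2.2). There is a constant $\mathcal K\in(0,\infty)$ such that, for every continuous $\gamma>0$ on $[0,1]$, almost surely as $T\to\infty$,
$$\frac1T\log P\big\{|B(s)-W(s)|\le\gamma(s/T)\text{ for }0\le s\le T\ \big|\ W,\ B(0)=x\big\}\to-\mathcal K\int_0^1\gamma^{-2}. \tag{5}$$
The lower bound is uniform for $x$ in compact subsets of $(-\gamma(0),\gamma(0))$, and the upper bound is uniform in all $x$. The constant $\mathcal K$ is that of Dereich and Lifshits (2005, Theorem 6.1). We define two positive universal constants,
$$K_1=\mathcal K\kappa_1,\qquad K_2=\mathcal K^2\kappa_2 .$$

**Theorem 2:** *Assume (T), and let $R_n^\infty$ be the excess risk for the supremum norm.*

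**a)** *If $(\alpha,\beta)\ne(0,0)$, then*
$$R_n^\infty\sim c_0\Big\{\frac4k+\frac{K_1(\alpha^2+\beta^2)}{\log(n/k)}\int_a^bw\Big\}.$$

**b)** *If $\alpha=\beta=0$ and $m\in C^2[a,b]$, then*
$$R_n^\infty\sim c_0\Big\{\frac4k+\frac{K_2}{\log^2(n/k)}\Big(\int_a^bw\Big)^2\int_a^b\frac{\psi^2}w\Big\}.$$

**Proof:** *Step 1: reduction to a tube.* Let $J=\vartheta([a,b])$. Define $\gamma$ and $\tilde\psi$ on $J$ by $\gamma\circ\vartheta=1/v$ and $\tilde\psi\circ\vartheta=v\psi/\vartheta'$. Then
$$\int_J\gamma^{-2}=\int_a^bw,\qquad\int_J\tilde\psi^2\gamma^4=\int_a^b\psi^2/w .$$
The ball $B_{X,r}$ corresponds to the tube $|B-W|\le r\gamma$ on $J$. By (5) and Brownian scaling, (SB) holds with $d=2$ and
$$r_n^2=\frac{\mathcal K}\ell\int_a^bw. \tag{6}$$
If $u(a)>0$, entering the middle half of the tube at time $\vartheta(a)$ adds only $O_P(\log(1/r))$ to $V$.

All radii below lie in $[r_n/2,2r_n]$. Let $\zeta_r(s)$ be the mean of $B(s)-W(s)$ given $W$ and the tube. We have $|\zeta_r|\le Cr_n$ and, by (L), $|\zeta_r-\zeta_{r'}|\le C|r-r'|$. Moreover,
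$$D(X,r)=\alpha v(a)\zeta_r(\vartheta(a))+\beta v(b)\zeta_r(\vartheta(b))+Q(r),\qquad Q(r)=\int_J\tilde\psi\,\zeta_r .$$

*Step 2: the integral term.* We claim that, for continuous $\psi$,
$$EQ(r_n)^2=\Big(\kappa_2\int_a^b\frac{\psi^2}w+o(1)\Big)r_n^4,\qquad\|Q(r_n)\|_{(4)}\le Cr_n^2, \tag{7}$$
and that, uniformly in $0<\epsilon\le1$,
$$\Big\|\sup_{|r/r_n-1|\le\epsilon}|Q(r)-Q(r_n)|\Big\|_{(4)}\le(C\sqrt\epsilon+o(1))\,r_n^2. \tag{8}$$

Put $N=\lceil r_n^{-1/4}\rceil$. Let $J_n$ be the set of points of $J$ at distance more than $Nr_n^2$ from its ends. For $s\in J_n$ and $1\le j\le N$, let $\zeta_{r,j}(s)$ be $\chi(0)$ for the window $s\pm jr_n^2$ and the half-width $r\gamma$. Set $\zeta_{r,0}=0$.

Lemma 2 at scale $r_n$ and the Markov property give $|\zeta_r(s)-\zeta_{r,j}(s)|\le Cr_n\pi_j(s)$, simultaneously in $r$. So $\tilde Q(r)=\int_{J_n}\tilde\psi\,\zeta_{r,N}$ satisfies
$$\big\|\sup_r|Q(r)-\tilde Q(r)|\big\|_{(4)}\le Cr_n(Nr_n^2+e^{-cN})=o(r_n^2).$$
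It therefore suffices to prove the claim for $\tilde Q$.

Let $|r-r'|\le\epsilon r_n$, and put $d_j=(\zeta_{r,j}-\zeta_{r,j-1})-(\zeta_{r',j}-\zeta_{r',j-1})$. Each $d_j(s)$ is centered and depends only on the increments in the window $s\pm jr_n^2$. By (L) and Lemma 2,
$$\|d_j(s)\|_{(4)}\le Cr_n\min(\epsilon,e^{-cj}).$$
Cut $J_n$ into intervals of length $2jr_n^2$, the last possibly shorter. The integrals of $\tilde\psi d_j$ over the even-numbered intervals are independent, and so are those over the odd-numbered ones. Independent centered variables satisfy $\|\sum Y_i\|_{(4)}^2\le C\sum\|Y_i\|_{(4)}^2$. Hence
$$\|\tilde Q(r)-\tilde Q(r')\|_{(4)}\le Cr_n^2\sum_{j\ge1}\sqrt j\,\min(\epsilon,e^{-cj})\le Cr_n^2\sqrt\epsilon .$$
The same argument without the difference gives $\|\tilde Q(r)\|_{(4)}\le Cr_n^2$. Since $\tilde Q$ is continuous, dyadic chaining bounds the left side of (8), for $\tilde Q$, by $Cr_n^2\sum_{i\geq0}2^{i/4}(2^{-i}\epsilon)^{1/2}$. This proves (8).

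For the variance, note that $\zeta_{r_n,N}(s)$ and $\zeta_{r_n,N}(s')$ are independent if $|s-s'|>2Nr_n^2$. Otherwise, replace the half-width in both windows by the constant $\omega=r_n\gamma(s)$. By (L), each variable changes by $O(Nr_n^3)$. Scaling and Lemma 2 then give
$$E\,\zeta_{r_n,N}(s)\zeta_{r_n,N}(s')=\omega^2C_\zeta\big((s'-s)/\omega^2\big)+O(Nr_n^4).$$
Integrate against $\tilde\psi(s)\tilde\psi(s')$. The error contributes $O(N^2r_n^6)=o(r_n^4)$. By dominated convergence, the main term is $(\kappa_2\int_J\tilde\psi^2\gamma^4+o(1))r_n^4$. This proves (7).

*Step 3: moving the center.* On the ball we have $|\nu(Z)|\le Cr_n$, and $\ell^{1/3}r_n\to0$. So the tilts in (3) have uniformly bounded densities for $|y|\le\ell^{1/3}$. Since $K''$ is the tilted variance,
$$|D(X+ym,r)-D(X,r)|\le C|y|\operatorname{Var}_{X,r}\nu(Z)\le C|y|\,r_n^2. \tag{9}$$

In case (b) we need slightly more. Let $s\in J_n$ and $|s-s'|>Nr_n^2$. Conditioning on $B$ outside the window around $s$, Lemma 2 bounds the conditional covariance of $B(s)$ and $B(s')$ by $Cr_n^2\pi_N(s)$. Thus
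$$\sup_r\operatorname{Var}_{X,r}\nu(Z)\le Cr_n^2\Big(Nr_n^2+\int_{J_n}\pi_N(s)\,ds\Big)=o_P(r_n^2). \tag{10}$$

*Step 4: conclusion.* We apply Theorem 1 with $F_n=D(X,r_n)$, $\Psi_n=0$ and $M_n=\sup_r|D(X,r)|+Cr_n^2$. In case (b) take $\sigma_n=r_n^2$. The hypotheses follow from (7)–(10), and the result follows from (6) and (7).

In case (a) take $\sigma_n=r_n$. The hypotheses follow from Step 1 and (9), so it remains to find $EF_n^2$. Approximating $\psi$ in $L^1$ by continuous functions, we get $\|Q(r_n)\|_{(2)}=o(r_n)$ from (7).

At the right end, apply the free-end version of Lemma 2 on a window of length $Nr_n^2$. Then use (L) to replace the half-width by the constant $r_n/v(b)$. This shows that $v(b)\zeta_{r_n}(\vartheta(b))/r_n$ is within $o(1)$, in mean square, of a centered function of the increments in that window. The second moment of that function tends to $\kappa_1$.

The left end matters only if $u(a)>0$. The normal density of $B(\vartheta(a))$ is then constant across the tube, up to a factor $1+o_P(1)$. Replacing it by a constant changes the bounded variable $\zeta_{r_n}(\vartheta(a))/r_n$ by $o_P(1)$. Brownian motion started from Lebesgue measure is reversible, so the left end becomes a free end and the same argument applies.

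The two windows are disjoint. Hence $EF_n^2\sim\kappa_1(\alpha^2+\beta^2)r_n^2$, and (6) completes the proof. $\square$

### *2.3 Hilbert norms*

Here (T) is not assumed, and $m$ is any nonzero element of $\mathcal H$. Let $\mathcal F$ be a Hilbert space. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance operator, with orthonormal eigenvectors $e_j$. Put $\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$ and $\theta_j=\xi_j(m)$. Then $\nu=\sum\theta_j\xi_j$ and $\Delta^2=\sum\theta_j^2$. For $h>0$ define
$$\Psi(h)=\sum_j\frac{\theta_j^2}{1+h\lambda_j},\qquad\sigma^2(h)=\sum_j\frac{\theta_j^2}{(1+h\lambda_j)^2}=\big(h\Psi(h)\big)'.$$

**Theorem 3:** *Suppose that $\lambda_j\sim(A/j)^q$ with $A>0$ and $q>1$. Let*
$$h_n=\Big(\frac{2\sin(\pi/q)}{\pi A(1-q^{-2})}\,\log\frac nk\Big)^q .$$
*Then*
$$R_n=c_0\Big\{\frac4k+\sigma^2(h_n)+\frac{\tau^2-\Delta^2}{\Delta^4}\,\Psi(h_n)^2\Big\}+o\Big(\frac1k+\sigma^2(h_n)\Big).$$

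**Proof:** *Step 1: small balls.* Asymptotics of this kind are due to Dereich (2003); we derive the constant. The strong law of large numbers and summation by parts show that, for $\mu_0$-almost every $x$, as $h\to\infty$,
$$-\log\int e^{-h\|x'-x\|^2/2}d\mu_0(x')=\frac12\sum_j\Big[\log(1+h\lambda_j)+\frac{h\lambda_j\xi_j(x)^2}{1+h\lambda_j}\Big]\sim A'h^{1/q},$$
where $A'=\pi A(1+1/q)/(2\sin(\pi/q))$. De Bruijn's Tauberian theorem (Bingham, Goldie and Teugels 1987, Theorem 4.12.9) turns this into
$$V(x,r)\sim\sup_{h>0}\,(A'h^{1/q}-hr^2/2).$$
So (SB) holds with $d=2/(q-1)$. At $r=r_n$ the maximizer is $h_n$, and $h_nr_n^2=d\ell$.

*Step 2: the mean of a ball.* Let $T=(r^2-\|Z\|^2)/2$. For $\lambda,s>0$ and real $x_0$,
$$\int_{-s}^s(x_0+z)e^{-(x_0+z)^2/(2\lambda)}dz=x_0\int_{-s}^se^{-(s^2-z^2)/(2\lambda)}e^{-(x_0+z)^2/(2\lambda)}dz,$$
because both sides equal $2\lambda e^{-(x_0^2+s^2)/(2\lambda)}\sinh(x_0s/\lambda)$. Conditioning on all coordinates but the $j$-th, we obtain the exact identity
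$$E_{x,r}\,\xi_j(x+Z)=\xi_j(x)\,E_{x,r}\,e^{-T/\lambda_j}.$$

Write $a_j=1/(h_n\lambda_j)$, $\xi_j=\xi_j(X)$, $\sigma_n=\sigma(h_n)$, and
$$H(z)=\sum_j\theta_j\xi_j(1-e^{-za_j}),\qquad\bar H(z)=\sum_j\theta_j^2(1-e^{-za_j}).$$
For $x=X+ym$ the identity gives
$$D(x,r)=-E_{x,r}\big[H(h_nT)+y\bar H(h_nT)\big]. \tag{11}$$
To justify the summation, note that the series for $\nu$ converges in $L^2(\mu_0)$. Also, summation by parts bounds the partial sums of $H(z)$ uniformly in $z$.

Let $j_0$ be the last index with $a_j\le1$. The factors $(1-e^{-za_j})/a_j\in[0,z]$ and $1-e^{-za_j}\in[0,1]$ are monotone in $j$. Summation by parts gives
$$|H(z)|\le z\max_{i\le j_0}\Big|\sum_{j\le i}a_j\theta_j\xi_j\Big|+2\sup_{i>j_0}\Big|\sum_{j_0<j\le i}\theta_j\xi_j\Big| .$$
We have $\sigma_n^2=\sum\theta_j^2a_j^2/(1+a_j)^2$. So, by Doob's inequality, $H^*=\sup_z|H(z)|/(1+z)$ satisfies $\|H^*\|_{(4)}\le C\sigma_n$. From $(1+a_j)e^{-za_j}\le1+1/z$ we also get
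$$\|H'(z)\|_{(2)}\le(1+1/z)\,\sigma_n. \tag{12}$$
By the Cauchy–Schwarz inequality, $\bar H$ obeys the same two bounds up to a constant.

*Step 3: the law of $T$.* For $r'^2=r^2-2z/h_n>0$,
$$P_{x,r}\{h_nT>z\}=\exp\{V(x,r)-V(x,r')\}.$$
Apply Lemma 1 at the radii $2r_n$ and $3r_n$. By convexity, outside an event of probability $O(e^{-c\ell})$, the slope of $V(X+ym,\cdot)$ on $(0,2r_n]$ is at most $-c\ell/r_n$ for all $|y|\le\ell^{1/3}$. Since $r-r'\ge z/(h_nr)$, we get
$$P_{x,r}\{h_nT>z\}\le e^{-cz}.$$
Together with (11), this proves hypothesis (i) of Theorem 1, with $M_n=C(H^*+\sigma_n)$.

Now apply Lemma 1 at fixed multiples of $r_n$ close to 1. By convexity, the slopes of $V(X+ym,\cdot)$ at radii $(1+o(1))r_n$ equal $-(d+o_P(1))\ell/r_n$. As $h_nr_n^2=d\ell$, it follows that
$$\sup_z\big|P_{x,r}\{h_nT>z\}-e^{-z}\big|=o_P(1),$$
uniformly over the range of $(y,r)$ in hypothesis (ii).

We may therefore replace $h_nT$ in (11) by a standard exponential variable, at a cost $o_P(\sigma_n)$. Indeed, under either law the values $z\notin[\epsilon,1/\epsilon]$ contribute at most $(H^*+\sigma_n)(C\epsilon+o_P(1))$. On $[\epsilon,1/\epsilon]$ we integrate by parts and use (12). Then we let $\epsilon\to0$.

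Since $\int_0^\infty(1-e^{-za_j})e^{-z}dz=1/(1+h_n\lambda_j)$, hypothesis (ii) holds with
$$F_n=-\sum_j\frac{\theta_j\xi_j}{1+h_n\lambda_j},\qquad\Psi_n=\Psi(h_n)\le\Delta\sigma_n .$$
Also $\sigma_n\to0$ and $\sigma_n\ge c/h_n$. Finally, $EF_n^2=\sigma_n^2$ and $E[F_n\nu(X)]=-\Psi_n$. Hence $E\tilde F_n^2=\sigma_n^2+(\tau^2-\Delta^2)\Psi_n^2/\Delta^4$, and Theorem 1 gives the result. $\square$

## 3. Some asymptotic comparisons

### *3.1 Three norms in the triangular model*

Let $R_n^{(2)}$ be the excess risk for the $L^2[a,b]$ norm. Let $R_n^*$ be the excess risk for the norm
$$\|x\|_*^2=x(a)^2+x(b)^2+\int_a^bx(t)^2dt,$$
which requires no knowledge of $u$, $v$ or $m$.

**Theorem 4:** *Assume (T).*

**a)** *If $(\alpha,\beta)\ne(0,0)$, then*
$$R_n^{(2)}\sim c_0\Big\{\frac4k+\frac{3\big(\alpha^2\sqrt{w(a)}+\beta^2\sqrt{w(b)}\,\big)}{16\log(n/k)}\int_a^b\sqrt w\Big\}.$$

**b)** *If $\alpha=\beta=0$ and $m\in C^2[a,b]$, then $R_n^{(2)}=4c_0/k+o(1/k+\ell^{-2})$. If moreover $\psi\in\mathcal H$, then $R_n^{(2)}=O(1/k+\ell^{-4})$.*

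**c)** *If $m\in C^2[a,b]$, then $R_n^*=4c_0/k+o(1/k+\ell^{-2})$, whatever $\alpha$ and $\beta$ are.*

*Consequently, for every $m\in C^2[a,b]$ in the model, the norm $\|\cdot\|_*$ with $k=\lceil\log^5n\rceil$ gives $R_n^*/R_n^\infty\to0$. This holds for every sequence $k\to\infty$, $k/n\to0$ used with the supremum norm. In case (b) the same is true of $R_n^{(2)}$.*

**Proof:** The representation $X=v\,W(\vartheta)$ gives
$$|f|_{\mathcal H}^2=\int_a^b\frac{(f'-fv'/v)^2}w+\frac{f(a)^2}{u(a)v(a)} .$$
If $u(a)=0$, the last term is replaced by the constraint $f(a)=0$. This is the form of a regular Sturm–Liouville problem with leading coefficient $1/w$. Weyl's formula gives $\lambda_j\sim(\int\sqrt w/(\pi j))^2$ in $L^2[a,b]$.

Passing to $\|\cdot\|_*^2$ is a perturbation of rank at most two, so by interlacing the same asymptotics hold. Theorem 3 thus applies to both norms, with
$$\sqrt{h_n}=\frac{8\ell}{3\int_a^b\sqrt w}. \tag{13}$$

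**a)** Expanding $f$ in the eigenbasis shows that
$$\Psi(h)=\sup_{0\neq f\in\mathcal H}\frac{\nu(f)^2}{|f|_{\mathcal H}^2+h\|f\|_2^2}.$$
Put $\mathcal D(f)=\int(f'^2/w+hf^2)$. For $h\geq1$, both $\int|ff'|$ and $\|f\|_\infty^2$ are at most $Ch^{-1/2}\mathcal D(f)$, and $\|f\|_2^2\le\mathcal D(f)/h$. So the denominator is $(1+o(1))\mathcal D(f)$ as $h\to\infty$, uniformly in $f$. Splitting $\psi$ into a bounded part and a part small in $L^1$ gives $(\int\psi f)^2=o(h^{-1/2})\mathcal D(f)$.

Let $\phi$ be $w^{-1/2}$ times the affine function that runs from $-1$ at $a$ to $1$ at $b$. Then
$$\mathcal D(f)\ge\sqrt h\int\phi\,(f^2)'\ge\sqrt h\Big(\frac{f(a)^2}{\sqrt{w(a)}}+\frac{f(b)^2}{\sqrt{w(b)}}\Big)-Ch^{-1/2}\mathcal D(f).$$
Put $\Theta=\alpha^2\sqrt{w(a)}+\beta^2\sqrt{w(b)}$. The Cauchy–Schwarz inequality yields $\Psi(h)\le(\Theta+o(1))h^{-1/2}$. The matching lower bound comes from the test function
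$$f(t)=\alpha\sqrt{w(a)}\,e^{-\sqrt{hw(a)}\,(t-a)}+\beta\sqrt{w(b)}\,e^{-\sqrt{hw(b)}\,(b-t)},$$
with each term cut off smoothly before the opposite endpoint.

Thus $h\Psi(h)\sim\Theta\sqrt h$. Its derivative $\sigma^2(h)$ is monotone, so $\sigma^2(h)\sim\Theta/(2\sqrt h)$. In particular $\Psi(h)^2=o(\sigma^2(h))$. Theorem 3 and (13) give (a).

**b), c)** In both cases $\psi$ is continuous and $\nu$ is a bounded functional for the norm in use. Since $\theta_j=\sqrt{\lambda_j}\,\nu(e_j)$, we have $\sum\theta_j^2/\lambda_j<\infty$. By dominated convergence,
$$h\sigma^2(h)=\sum_j\frac{\theta_j^2}{\lambda_j}\,\frac{h\lambda_j}{(1+h\lambda_j)^2}\to0 .$$
If $\alpha=\beta=0$ and $\psi\in\mathcal H$, then in $L^2[a,b]$ we have $h^2\sigma^2(h)\to\sum\theta_j^2/\lambda_j^2=|\psi|_{\mathcal H}^2$. As $\Psi\le\Delta\sigma$, statements (b) and (c) follow from Theorem 3.

Finally, Theorem 2 gives $R_n^\infty\ge c/\log^2n$ for large $n$, which proves the last assertion. $\square$

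### *3.2 Examples and remarks*

**Remark 1 (Brownian motion with a trend).** Take standard Brownian motion on $[0,1]$, $p=1/2$ and $k=\lceil\log^5n\rceil$. Table 1 shows the behavior of $R_n/c_0$ for two trends.

| $m(t)$ | supremum norm | $L^2$ norm | $L^2$ norm with endpoints |
|---|---|---|---|
| $t$ | $K_1/\log n$ | $3/(16\log n)$ | $27/(1024\log^3n)$ |
| $3t-t^3$ | $12K_2/\log^2n$ | $243/(2048\log^4n)$ | $o(1/\log^2n)$ |

*Table 1: Asymptotic excess risk, divided by $c_0$.*

The last entry of the first row follows from Theorem 3, since there $\Psi(h)=1/(h+\sqrt h\coth\sqrt h)$. In the second row $\psi(t)=6t$ and $\Delta^2=24/5$. For the $L^2$ norm this gives $h^2\sigma^2(h)\to36$ and $h\Psi(h)\to12$.

**Remark 2 (On the endpoint case).** Take $v\equiv1$, $u(t)=\int_a^tw$, $\beta\ne0$ and $k/\log n\to\infty$. Then
$$\frac{R_n^{(2)}}{R_n^\infty}\to\frac3{16K_1}\cdot\frac{\sqrt{w(b)}\int\sqrt w}{\int w}.$$
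Modifying $w$ on a short interval ending at $b$ makes this limit as large or as small as we please. So neither of the two classical norms dominates the other over the whole model.

**Remark 3 (An Ornstein–Uhlenbeck model).** Model 1 in the simulations of Baíllo and Cuevas (2008) satisfies (T) after centering, with $w\equiv5/3$, $\alpha=-18$ and $\beta=18$. Both norms therefore give a bias term of order $1/\ell$, and the ratio of the two terms is $16K_1/3$. We have no closed form for $K_1$ or $K_2$, and we do not decide whether this ratio exceeds 1. Since the expansions are logarithmic, they need not describe the sample sizes of that study.

**Remark 4 (On the choice of $k$).** The bias term depends on $k$ only through $\log(n/k)$. In Theorem 2, all sequences with $k/\log^2n\to\infty$ and $k=n^{o(1)}$ are optimal to first order. The choice $k=n^\epsilon$ multiplies the excess risk by $(1-\epsilon)^{-1}$ in case (a) and by $(1-\epsilon)^{-2}$ in case (b).

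**Remark 5 (On smoothing).** Baíllo and Cuevas observed that smoothing irregular curves improved the rule. Theorem 3 quantifies one kind of smoothing. Applying a positive power of the covariance operator to the curves increases $q$ and leaves the $\theta_j$ unchanged. Since
$$\sigma^2(h_n)\asymp\sum_j\theta_j^2\min(1,j/\ell)^{2q},$$
this improves the rate when the $\theta_j$ decay quickly. It leaves the order of the contribution $\sum_{j>\ell}\theta_j^2$ unchanged.
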